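# MINIMAX REGRET OF IMITATION LEARNING WITH A FIXED COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Disagreement-regularized imitation learning builds a cost from demonstrations, freezes it, and minimizes it by reinforcement learning. We determine how much compounding error any method of this kind can remove. For an arbitrary family of input distributions and deterministic decision rules, with a separate rule at each of $T$ steps, the minimax regret is

$$T\cdot\min\Big\{T\epsilon,\ \inf_{m\ge1}\big[\alpha(2^m)+T\epsilon/m\big]\Big\}$$

up to logarithmic factors in the regret and the sample size. Here $\epsilon$ is the minimax supervised error, and $\alpha(K)$ is the least abstention rate of a classifier that is unlikely to err on any $K$ inputs fixed in advance. A cloning penalty combined with an ensemble vote attains this rate. The lower bound covers all randomized costs on whole trajectories. For linear experts with Gaussian inputs in dimension $d$ and $N$ demonstrations, the rate is $dT\min\{T^{1/3},\sqrt d\}/N$. We also show that $E$ independently trained, diverse policies reduce the quadratic term by a factor of about $E$, and no more.

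## 1 INTRODUCTION

A cloned policy with error $\epsilon$ on the expert's states can have regret of order $\epsilon T^2$, because one mistake may take it somewhere the data says nothing about (Ross & Bagnell, 2010). Querying the expert at the learner's own states repairs this (Ross et al., 2011), but the expert is often unavailable.

Brantley, Sun & Henaff (2020) proposed a remedy, DRIL, that needs neither queries nor a discriminator. They train several policies on the demonstrations and use reinforcement learning (RL) to steer the agent toward states where these agree. The cost never changes during RL. Their regret bound is $O(\epsilon\kappa T)$, where $\kappa$ depends on the environment and the trained ensemble. They evaluate $\kappa$ on a three-state example and ask how it behaves on other problems.

The difficulty is that an optimizer seeks out the places where a frozen cost is wrong. A single reachable state outside the expert's support at which the members happen to agree makes $\kappa$ infinite. In a large state space such states are to be expected. This leaves open when a fixed cost helps, by how much, and whether some cost other than disagreement would do better.

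We answer these questions by reducing fixed-cost imitation to selective classification, and back. A classifier that can be trusted on $2^m$ inputs chosen in advance divides the quadratic term by $m$, at the price of its abstention rate. Conversely, from any cost that improves on cloning we extract such a classifier. Cloning combined with ensemble disagreement is therefore minimax optimal among fixed costs, up to logarithms, provided the members are trained suitably.

The answer need not be linear or quadratic in the horizon. For Gaussian linear experts with $d\ge T^{2/3}$ it is $dT^{4/3}/N$. This is better than both the $dT^2/N$ guarantee of cloning and the $d^{3/2}T/N$ guarantee obtained by penalizing every input on which two consistent hypotheses disagree. The optimal cost is confidently wrong in some places, and its cloning term makes those places too expensive to find.

## 2 PRELIMINARIES

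We consider episodic MDPs with horizon $T$, time-dependent transitions, and a finite action set $\mathcal A$ of size $A\ge2$. A state is a pair $s=(x,z)$. The *input* $x\in\mathcal X$ determines the expert's action, and $z\in\mathcal Z$ holds the rest of the state. The learner sees both. The spaces are standard Borel, $\mathcal Z$ is uncountable, and routine measurable selections are left implicit.

A *classification problem* is a pair $p=(D,h)$, where $D$ is a distribution on $\mathcal X$ and $h:\mathcal X\to\mathcal A$. An *example* from $p$ is $(x,h(x))$ with $x\sim D$. Let $\mathcal P$ be any family of such problems.

A *$\mathcal P$-task* is an MDP with an expert $\pi^\star_t(x,z)=h_t(x)$ such that $(D_t,h_t)\in\mathcal P$ for every $t$, where $D_t$ is the law of $x_t$ under the expert. Dependence across time is unrestricted, and so is everything that happens after a mistake. The rules $h_t$ need not be related. This is the setting without parameter sharing, in which cloning has quadratic regret (Rajaraman et al., 2020; Foster et al., 2024).

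Define

$$\mathrm{Reg}(\pi)=\mathbb E_\pi\sum_{t=1}^T\mathbb I\{a_t\ne\pi_t^\star(s_t)\}.$$

This is $TJ_{\exp}(\pi)$ in the notation of Brantley et al. It controls the regret under the unknown true cost.

**Theorem 1** (Ross et al., 2011). *If the true cost satisfies $Q_t^{\pi^\star}(s,a)-Q_t^{\pi^\star}(s,\pi_t^\star(s))\le u$ for all $t,s,a$, then the expected total cost of $\pi$ exceeds that of $\pi^\star$ by at most $u\,\mathrm{Reg}(\pi)$.*

Equality holds with $u=1$ when the true cost is the mistake indicator. Our lower bounds on $\mathrm{Reg}$ are therefore lower bounds on regret against an optimal expert.

**Definition 1.** A *fixed-cost method* is a randomized map from $N$ independent expert trajectories to a bounded function $c$ on state-action trajectories. It is scored by $\mathbb E\,\mathrm{Reg}(\hat\pi)$, where $\hat\pi$ minimizes $\mathbb E_\pi c$ over all policies in the true MDP. The *minimax regret* $R(N)$ is the infimum over methods of the supremum of this score over $\mathcal P$-tasks and choices of minimizer.

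The cost may depend on the whole history, take either sign, and encode its own tie-breaking. It must be built from the demonstrations alone.

Throughout, $\lambda=\lceil C_0\ln(NTA)\rceil$ for a sufficiently large universal constant $C_0$.

## 3 ALGORITHM

A *selective classifier* outputs an action or the symbol $\perp$, which means that it abstains. It *errs* at an input if it outputs an action other than the expert's. Abstaining is not an error.

Algorithm 1 has two terms, like DRIL. One penalizes deviation from a cloned policy. The other penalizes any action that lacks an ensemble majority.

**Algorithm 1** Cloning with an ensemble vote

1. **Input:** demonstrations, a supervised learner, a selective learner, an ensemble size $E$, and an integer budget $j\ge1$.
2. Split the demonstrations into parts $0,1,\dots,E$ of equal size.
3. For each $t$, train a classifier $\hat h_t$ on step $t$ of part $0$, and one selective classifier on step $t$ of each other part.
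4. Set $g_t(x)=a$ if more than $E/2$ of the selective classifiers output $a$. Otherwise set $g_t(x)=\perp$.
5. Use RL to minimize the sum of the costs

$$c_t(s,a)=\frac Tj\,\mathbb I\{a\ne\hat h_t(s)\}+\mathbb I\{a\ne g_t(s)\}.\tag{1}$$

The cloning term is charged on the agent's own trajectory. Deviating $j$ times costs $T$, which pays for every mistake the agent could make. So the ensemble has to be reliable only at states reachable with fewer than $j$ deviations. For each outcome of the transition noise, there are at most $(TA)^{j-1}$ such states per step, however large the state space is.

## 4 ANALYSIS

### 4.1 Abstention Profile

The rate is expressed through two quantities from supervised learning. Neither involves dynamics, and the learners in both may be randomized and improper.

**Definition 2.** Let $\epsilon(n)$ be the infimum, over learners that use $n$ examples, of $\sup_{(D,h)\in\mathcal P}\Pr[\hat h(x)\ne h(x)]$, where $x\sim D$ is fresh.

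**Definition 3.** A selective learner is *$K$-sound* if, for every problem in $\mathcal P$ and every fixed set of at most $K$ inputs, its output errs somewhere on that set with probability at most $1/4$. The *abstention profile* $\alpha(n,K)$ is the infimum, over $K$-sound learners that use $n$ examples, of $\sup_{(D,h)\in\mathcal P}\Pr[g(x)=\perp]$.

The $K$ inputs may depend on the problem and may lie outside the support of $D$. They may not depend on the sample. Put

$$\Phi(n)=\min\Big\{T\epsilon(n),\ \inf_{m\in\mathbb N,\ m\ge1}\Big[\alpha(n,2^m)+\frac{T\epsilon(n)}m\Big]\Big\}.$$

A learner may always abstain, so $\Phi\le1$.

### 4.2 Regret Bound

The first lemma turns a selective classifier into a good cost. All proofs are in Appendix A.

**Lemma 1.** *Let $\hat h=(\hat h_t)$ and $g=(g_t)$ be independent random sequences of classifiers and selective classifiers on states. Let $\bar\epsilon$ and $\bar\alpha$ be the probabilities, averaged over $t$, that $\hat h_t$ and $g_t$ respectively fail to output the expert's action on a fresh expert trajectory. Suppose that, on every fixed set of at most $(TA)^{j-1}$ states, each $g_t$ errs somewhere with probability at most $\beta$. If the expected total cost (1) of $\hat\pi$ is at most that of $\pi^\star$ plus $\delta$, then*

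$$\mathbb E\,\mathrm{Reg}(\hat\pi)\le T\bar\alpha+T^2\bar\epsilon/j+T\beta+\delta.$$

Approximate optimization over any policy class containing the expert is thus enough for our upper bounds. The second lemma is the converse and is the main technical result.

**Lemma 2.** *Assume that $\mathcal X$ is countable or $\mathcal P$ is finite, and put $n=4\lambda^4N$. Suppose some fixed-cost method has expected regret at most $rT$ on every $\mathcal P$-task. Then $\epsilon(N)\le r$. If also $1/N\le r<\lambda^{-7}\min\{1,T\epsilon(n)\}$, then for some integer $m\ge1$,*

$$\alpha(n,2^m)\le4\lambda^4r\qquad\text{and}\qquad T\epsilon(n)/m\le384\lambda^5r.$$

The proof builds tasks in which a short run of hard decisions selects one of exponentially many continuations. One continuation repeats a correctly labeled input, and the others repeat wrongly labeled ones. A good cost must rank the first above all the others, so thresholding it gives a sound classifier. The tasks preserve every expert marginal exactly, and their demonstrations can be simulated from ordinary examples.

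**Theorem 2.** *(a) For every family $\mathcal P$ and every $N>\lambda$,*

$$R(N)\le\lambda T\,\Phi\big(\lfloor N/(\lambda+1)\rfloor\big)+T/N.$$

*The bound is achieved by Algorithm 1 or by cloning alone.*

*(b) If $\mathcal X$ is countable or $\mathcal P$ is finite, then*

$$R(N)\ge\max\big\{\lambda^{-7}T\,\Phi(4\lambda^4N)-T/N,\ \ T\epsilon(N)\big\}.$$

No constant depends on $|\mathcal P|$ or $|\mathcal X|$. For other families, (b) can be applied to any finite subfamily. The terms $T/N$ are absorbed whenever $\epsilon(N)=\tilde\Omega(1/N)$.

Part (b) also covers entropy regularization, and KL regularization toward a learned reference policy with probabilities bounded away from zero. The tasks in its proof are deterministic after the initial state. On such tasks the regularized optimum is a Gibbs distribution over action sequences. By the Gumbel-max identity, this is the law of the exact minimizer of a randomized fixed cost.

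Both extremes of the formula occur in simple families.

**Example 1.** Let $\mathcal X$ be finite. Abstaining on unseen inputs never errs, so $\alpha(n,K)\le|\mathcal X|/n$ for all $K$. Hence $R(N)=\tilde O(|\mathcal X|T/N)$.

**Example 2.** Let $D$ be uniform on a circle, and let $h$ be the indicator of an arc. The VC bound gives $\epsilon(n)=\tilde O(1/n)$. Consider the subfamily consisting of the empty arc and $10n$ equal arcs that partition the circle. A sample misses any given short arc with probability at least $0.9$, and then cannot distinguish it from the empty arc. So $\epsilon(n)=\Omega(1/n)$. Soundness under these two hypotheses forces abstention at each point of the arc, under the empty hypothesis, with probability at least $0.9-\frac14-\frac14$. Hence $\alpha(n,1)\ge0.4$ and $R(N)=\tilde\Theta(\min\{T,T^2/N\})$. No fixed cost improves on cloning by more than logarithmic factors.

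Linear experts lie between the extremes.

**Theorem 3.** *Let $\mathcal P$ consist of the halfspaces $\operatorname{sign}\langle w,x\rangle$ under the standard Gaussian on $\mathbb R^d$. For $N\ge d\ge d_0$, where $d_0$ is a universal constant,*

$$R(N)=\tilde\Theta\Big(\min\Big\{T,\ \frac{dT}N\min\{T^{1/3},\sqrt d\}\Big\}\Big),$$

*where $\tilde\Theta$ hides powers of $\log(NT)$.*

The reason is that $\alpha(n,2^m)\approx\epsilon(n)\sqrt{\min\{m,d\}}$. Balancing $\sqrt m$ against $T/m$ gives $m=T^{2/3}$.

### 4.3 Ensemble Size

In practice the members of an ensemble do not abstain. They are ordinary policies trained with independent seeds. Let $\nu$ be the law of one such deterministic policy, which may be stationary. Call $\nu$ *$(\epsilon,\gamma)$-diverse* if its expected per-step error on expert trajectories is at most $\epsilon$, and if at every state and time it picks the expert's action with probability at least $\gamma$. Uniform guessing at unfamiliar states corresponds to $\gamma=1/A$. Errors may be arbitrarily correlated across states.

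**Theorem 4.** *(a) From $E+1$ independent draws of an $(\epsilon,\gamma)$-diverse law, one can build a cost of the form (1) whose minimizers satisfy*

$$\mathbb E\,\mathrm{Reg}(\hat\pi)\le\frac{2\epsilon T}\gamma+\frac{16\ln(TA)}\gamma\cdot\frac{\epsilon T^2}E+Te^{-\gamma E/16}.$$

*(b) Let $1\le E\le T/2$ and $A=2$. Consider any procedure whose inputs are $E$ draws and the exact dynamics. For some MDP, expert and $(\epsilon,\frac12)$-diverse law, its expected regret is at least $\frac1{13}\min\{T,2\epsilon T^2/E\}$.*

For constant $\gamma\le\frac12$, and once the exponential term is negligible, the coefficient of $\epsilon T$ is thus $\tilde\Theta(1+T/E)$. The ensemble size needed for linear regret is governed by the horizon, regardless of the number of states or parameters.

## 5 RELATED WORK

The closest work is Brantley et al. (2020), from which we take the combination of cloning and disagreement. Other costs fixed by the demonstrations include support estimates (Wang et al., 2019), greedy transport costs (Dadashi et al., 2021), and the indicator of the data, analyzed for tabular mixing experts by Ciosek (2022). We know of no earlier published minimax rate for such methods over general families.

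Rajaraman et al. (2020) established the quadratic rate for tabular imitation without interaction and improved on it with known transitions. Rajaraman et al. (2021) showed that expert queries give a linear rate under the condition of Theorem 1. They also connected imitation to abstention. Their algorithm for linear experts with known transitions uses *confidence set linear classification*, which permits no errors and has rate $\tilde\Theta(d^{3/2}/n)$ on the sphere. This corresponds to the large-$K$ end of our Gaussian profile. Swamy et al. (2022) use related membership tests inside moment matching. These reductions go in one direction and do not produce a fixed cost. The tradeoff at finite $K$ and the converse reduction are new here.

Classification with abstention was studied by Rivest & Sloan (1988) and El-Yaniv & Wiener (2010), and under arbitrary test distributions by Goldwasser et al. (2020). Goel et al. (2026) bring the last of these to imitation. Their agent may stop, and it receives unlabeled expert trajectories from the test environment. Ours must act at every step.

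Coste et al. (2024) and Eisenstein et al. (2024) study empirically how optimizers exploit reward ensembles. For exploration in linear bandits, Janz et al. (2024) show that ensembles of size nearly linear in the dimension suffice. Theorem 4 has no dimension dependence because the cloning term limits the optimizer's search.

Two proof devices are borrowed. Fixing the transition noise is the trajectory-tree idea of Kearns et al. (1999). Lemma 4 is a hard-core lemma in the style of Impagliazzo (1995), proved by boosting as in Klivans & Servedio (2003).

## 6 CONCLUSION

How far a fixed cost can reduce compounding error is determined by the abstention profile of the underlying classification problem. Disagreement identifies actions that cannot be trusted, and cloning limits how many states the optimizer can use to exploit the ensemble. Together they attain the minimax rate up to logarithms.

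We have not optimized those logarithms, and we treat only deterministic experts with finitely many actions. The lower bound of Theorem 2 concerns optimization over all policies. It does not cover an optimizer confined to a small policy class, or a cost refitted on rollouts as in GAIL (Ho & Ermon, 2016). It would be useful to know when a restricted optimizer can take over the role of the cloning term.

## A PROOFS

### A.1 Proof of Lemma 1 and Theorem 2

*Proof of Lemma 1.* Write the initial state and the transitions as deterministic functions of noise variables independent of $(\hat h,g)$. Fix the noise and $\hat h$. Each action sequence now determines a trajectory.

Let $S_t$ be the set of states at step $t$ on trajectories that deviate from $\hat h$ fewer than $j$ times. Such a trajectory is specified by $j-1$ entries, each blank or consisting of a time and an alternative action. Hence

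$$|S_t|\le(1+T(A-1))^{j-1}\le(TA)^{j-1}.$$

The set $S_t$ is independent of $g$, so $g_t$ errs on it with probability at most $\beta$.

Every trajectory satisfies

$$\sum_t\mathbb I\{a_t\ne\pi^\star_t(s_t)\}\le\sum_tc_t(s_t,a_t)+\sum_t\mathbb I\{g_t\text{ errs on }S_t\}.$$

Indeed, if it deviates at least $j$ times, its cost is at least $T$. Otherwise $s_t\in S_t$ for all $t$. A mistake at step $t$ then either differs from $g_t(s_t)$ and is charged by $c_t$, or is an error of $g_t$.

Take expectations under $\hat\pi$, and note that the expert's expected cost is $T^2\bar\epsilon/j+T\bar\alpha$. ∎

*Proof of Theorem 2.* For (a), let $n=\lfloor N/(\lambda+1)\rfloor$ and fix $m$. We may treat the infima in Definitions 2 and 3 as attained, and pass to a limit otherwise. Run Algorithm 1 with a $2^m$-sound learner, $E=\lambda$, and $j=1+\lfloor m/\log_2(TA)\rfloor$. Then $(TA)^{j-1}\le2^m$ and $j\ge m/\lambda$.

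On a fixed set of at most $2^m$ inputs, the members err independently, each with probability at most $1/4$. By Hoeffding's inequality, at least $3\lambda/8$ of them err with probability at most

$$\beta=e^{-\lambda/32}\le\frac1{2N}.$$

This bounds the probability that the vote errs on the set.

If $g_t(x)\ne h_t(x)$, then at least $3\lambda/8$ members err at $x$ or at least $\lambda/8$ abstain there. Markov's inequality gives $\bar\alpha\le\beta+8\alpha(n,2^m)$. Lemma 1 now bounds the regret by

$$\lambda T\big[\alpha(n,2^m)+T\epsilon(n)/m\big]+T/N.$$

Under the cost $\mathbb I\{a\ne\hat h_t(x)\}$ alone, every minimizer follows $\hat h$ almost surely. Couple it with the expert until the first mistake. A mistake occurs with probability at most $T\epsilon(n)$, so the regret is at most $T^2\epsilon(n)$. This proves (a).

For (b), the first claim of Lemma 2 gives $R(N)\ge T\epsilon(N)$. Now put $r=R(N)/T+1/N$ and $n=4\lambda^4N$. If $\lambda^7r\ge\min\{1,T\epsilon(n)\}$, then $\Phi(n)\le\lambda^7r$ directly. Otherwise Lemma 2 gives $\Phi(n)\le(4\lambda^4+384\lambda^5)r\le\lambda^7r$. ∎

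### A.2 Concentrating Hard Inputs

We need to place hard inputs on a known fraction of the episodes without changing their overall distribution, which the learner may not know.

Fix a problem $(D,h)$, an integer $B\ge2$, and a *flag function* $f:\mathcal X\times\mathcal A\to[0,1]$. Draw $B$ independent examples and flag each independently with probability $f(x,h(x))$. *Select* the first flagged example, or the last example if none is flagged.

Let $D^+$ be the law of the selected input, and let $D^-$ be the law of a uniformly chosen unselected input. Then

$$D=\tfrac1BD^++\big(1-\tfrac1B\big)D^-.\tag{2}$$

A *marked example* is drawn from the mixture (2), labeled by $h$, and accompanied by the sign of its component.

**Lemma 3.** *Let $q=\mathbb E_Df(x,h(x))$.*

*(i) As measures, $f(x,h(x))\,D(dx)\le(q+1/B)\,D^+(dx)$.*

*(ii) Knowing only $f$ and $B$, one can generate a marked example from at most 3 ordinary examples in expectation.*

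*Proof.* (i) Assume $q>0$. Selections of flagged examples contribute $f(x,h(x))\,(1-(1-q)^B)/q$ to the density of $D^+$ with respect to $D$. Now use $(1-q)^B\le1/(1+qB)$.

(ii) Choose a position $i$ uniformly from $[B]$, and draw that example and its flag. If it is unflagged and $i<B$, it is not selected. Otherwise draw the earlier examples one at a time, stopping at the first flag. Example $i$ is selected exactly when no earlier flag appears.

The event that example $i$ is flagged contributes at most $q\cdot(1/q)$ expected extra draws, or none if $q=0$. The event $i=B$ contributes at most $(1/B)\cdot B$. ∎

A *kit* consists of independent labeled examples: $N+1$ from $D$, $N$ from $D^-$, and $\lfloor\lambda^2N/B\rfloor$ from $D^+$.

**Lemma 4.** *Assume that $\mathcal X$ is countable or $\mathcal P$ is finite. Let $n=4\lambda^4N$ and suppose $5/\epsilon(n)\le B\le2^{\lambda/2}$. There are a flag function $f$ and a finitely supported prior $\mu$ on $\mathcal P$ with the following property. Given a kit from $(D,h)\sim\mu$ and a fresh $x\sim D^+$, every rule mispredicts $h(x)$ with probability at least $1/(2\lambda)$.*

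*Proof.* Suppose not. By the minimax theorem, for each $f$ there is a rule with error at most $1/(2\lambda)$ on $D^+$ for every problem in $\mathcal P$. For finite $\mathcal P$, this follows by separating the convex set of risk vectors. For countable $\mathcal X$, the rules form a compact convex product of simplices on which each risk is continuous and affine, so Sion's minimax theorem applies.

A draw from $D^+$ takes at most $B$ ordinary examples. A draw from $D^-$ takes at most 6 in expectation, by Lemma 3(ii) and rejection. A kit therefore takes at most $2\lambda^2N$ examples in expectation. Stop after $4\lambda^3N$ examples, and predict arbitrarily if the kit is unfinished. The resulting rule has error at most $1/\lambda$ on $D^+$.

Run $\lambda$ rounds on fresh examples, using at most $n$ in total. Write $\phi_i(a\mid x)$ for the prediction probabilities produced in round $i$, and put

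$$F_i(x,a)=\sum_{k\le i}\big(1-\phi_k(a\mid x)\big),\qquad f_i=\min\{1,2^{F_i-\lambda/2}\},\qquad q_i=\mathbb E_Df_i(x,h(x)).$$

Round $i+1$ uses the rule for $f_i$. Since $2^v\le1+v$ on $[0,1]$, we have $f_{i+1}\le f_i+f_i(1-\phi_{i+1})$. Lemma 3(i) gives

$$\mathbb E[q_{i+1}\mid\text{rounds }1,\dots,i]\le q_i+(q_i+1/B)/\lambda.$$

Since $q_0=2^{-\lambda/2}\le1/B$, it follows that $\mathbb Eq_\lambda\le(2e-1)/B<5/B$.

Predict the action maximizing $\sum_i\phi_i(a\mid x)$. This can be wrong only if $F_\lambda(x,h(x))\ge\lambda/2$, in which case $f_\lambda(x,h(x))=1$. So $\epsilon(n)\le(2e-1)/B$, a contradiction. ∎

### A.3 Proof of Lemma 2

Fix the method. For the first claim, consider the task that draws $x\sim D$ and repeats that state for $T$ steps, with $h_t=h$ throughout. A learner can turn $N$ examples into demonstrations of this task and obtain the cost. At a test input it finds a cheapest action sequence and outputs a uniformly random entry. Its error is at most $r$, so $\epsilon(N)\le r$.

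**Step 1: parameters.** Write $\epsilon=\epsilon(n)\le r$, and set

$$B=\Big\lfloor\frac1{\lambda^4r}\Big\rfloor,\qquad G=\Big\lceil\frac5{\epsilon B}\Big\rceil,\qquad\ell=\Big\lfloor\frac T{3G}\Big\rfloor,\qquad m=\Big\lfloor\frac\ell{4\lambda}\Big\rfloor.$$

The hypotheses give $T>\lambda^7$, $2\le B\le N$, and $1/B\le2\lambda^4r$. Since $\epsilon B\le1$, we have $G\epsilon\le6/B\le12\lambda^4r$. Together with $T\epsilon>\lambda^7r$, this yields

$$\ell\ge\frac T{4G}\ge\frac{\lambda^3}{48},\qquad m\ge\frac\ell{8\lambda}\ge1,\qquad\frac{T\epsilon}m\le32\lambda G\epsilon\le384\lambda^5r.$$

It remains to construct a $2^m$-sound learner with abstention rate at most $2/B$.

We have $5/\epsilon\le GB\le6/\epsilon\le6NT\le2^{\lambda/2}$. Let $f$ and $\mu$ be given by Lemma 4 with $GB$ in place of $B$.

**Step 2: the tasks.** Fix a target problem $p=(D,h)\in\mathcal P$, a flag function $f'$, and a nonempty set of at most $2^m$ inputs. Let $\mathcal W$ be the set of pairs $(x,a)$ with $x$ in that set and $a\ne h(x)$. Let $D^\pm$ be the split (2) of $p$ defined by $(f',B)$.

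Divide the horizon into three phases. Phase 1 consists of $G$ blocks of $\ell$ steps. Phase 3 is the last $\lfloor T/3\rfloor\ge T/4$ steps. Phase 2 lies between them and has at least $T/3$ steps. For each $t$ in phases 1 and 3, draw $p_t=(D_t,h_t)\sim\mu$ independently, with split $D_t^\pm$ defined by $(f,GB)$. In phase 2 the expert uses $h$.

An *episode* consists of the following random objects, independent except as specified.

- A *slot* $I$, uniform on $[GB]$. The episode is *live* if $I\le G$, which has probability $1/B$.
- For $t$ in phase 1, an input $x_t$. It is drawn from $D_t^+$ if $t$ lies in block $I$, and from $D_t^-$ otherwise.
- An input $y$, drawn from $D^+$ if the episode is live and from $D^-$ otherwise.
- If the episode is live, a table of pairs $(y_b,a_b)$ indexed by words $b\in\mathcal A^\ell$. The entry at the expert's word $b^\star=(h_t(x_t))_{t\in\text{block }I}$ is $(y,h(y))$. The other entries are independent and uniform on $\mathcal W$.
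- For $t$ in phase 3, inputs $x_t\sim D_t$ and $\tilde x_t\sim D_t^+$.

Given the episode, the dynamics are deterministic. Phase 1 shows the inputs $x_t$ whatever the agent does. In a live episode, the word $b$ played in block $I$ assigns the agent the pair $(y_b,a_b)$. In any other episode it is assigned $(y,h(y))$.

Phase 2 repeats the assigned input. The agent *obeys* if it plays the assigned action throughout phase 2. Phase 3 shows $x_t$ if the agent obeyed and $\tilde x_t$ otherwise.

The expert always obeys. By (2), its input has law $D_t$ in phases 1 and 3, and law $D$ in phase 2.

We now make this process Markov without revealing the episode to the cost. Take an integer $M\ge(N+1)^2/r$ and keys $\zeta_1,\dots,\zeta_M\in[0,1)$. Represent an episode as a function $\omega(V)$ of one uniform variable $V\in[0,1)$. The environment draws a *name* $(k,U)$ uniformly from $[M]\times[0,1)$ and runs the episode $\omega(U+\zeta_k\bmod1)$. The component $z$ of the state records the name and the past actions. For every choice of the keys and of the $p_t$, this is a $\mathcal P$-task.

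Call a trajectory in a live episode *lost* unless it plays $b^\star$ and obeys. Let $\hat\pi$ follow a cheapest trajectory in each episode, preferring lost ones and then breaking ties lexicographically. This policy minimizes the expected cost.

Draw the keys independently and uniformly, and consider $N$ demonstrations and one test episode. When their indices $k$ are distinct, the episodes are independent of one another and of the names, given the problems. A repeated index has probability at most $r$.

From now on we use the idealized experiment in which episodes and names are always drawn independently. In it, $\hat\pi$ makes at most $2rT$ mistakes in expectation. We also condition on the test episode being live. The expected number of mistakes is then at most $2rTB$.

**Step 3: the test trajectory is rarely lost.** Condition on the demonstrations, the cost, and the test episode with its name and $b^\star$. These determine the trajectory of $\hat\pi$.

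For $t$ in phase 3, let $e_t$ be the conditional Bayes error for $h_t(\tilde x_t)$. The only information about $p_t$ consists of $N$ examples from $D_t$ and the inputs $x_t,\tilde x_t$. The variables $e_t\in[0,1]$ are therefore independent, and $\mathbb Ee_t\ge1/(2\lambda)$ by Lemma 4. A Chernoff bound gives

$$\Pr\Big[\sum_te_t<\frac T{16\lambda}\Big]\le e^{-T/(64\lambda)}.$$

A lost trajectory that disobeys makes at least $\sum_te_t$ mistakes in conditional expectation. A lost trajectory that obeys follows a pair in $\mathcal W$, so it makes at least $T/3\ge\sum_te_t$ mistakes. Hence

$$\Pr[\text{lost}]\le32\lambda rB+e^{-T/(64\lambda)}\le\lambda^{-2}.\tag{3}$$

**Step 4: the expert's word is hard to list.** Let $\mathcal F$ consist of the demonstrations and their slots, the cost, and the name, slot and inputs $x_t$ of the test episode. Put $L=\lambda A2^m$. We claim that every $\mathcal F$-measurable list $\mathcal L$ of $L$ words satisfies

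$$\Pr[b^\star\in\mathcal L]\le2\lambda^{-2}.\tag{4}$$

The number of demonstrations sharing the test slot $I$ has mean $N/B'$, where $B'=GB$. It exceeds $\lambda^2N/B'$ with probability at most $\lambda^{-2}$. Condition on any values of the slots for which it does not.

At each step of block $I$, the demonstrations then supply at most a kit for $p_t$. The problems and data at different steps are independent. Thus $\max_b\Pr[b^\star=b\mid\mathcal F]$ is a product of $\ell$ independent Bayes success probabilities, each with mean at most $1-1/(2\lambda)$. The list contains $b^\star$ with probability at most

$$Le^{-\ell/(2\lambda)}\le\lambda Ae^{-\ell/(4\lambda)}\le\lambda Ae^{-\lambda^2/192}\le\lambda^{-2}.$$

This proves (4). It also shows that $L\le A^\ell$.

**Step 5: thresholding the cost is sound.** For a word $b$ and any pair $(x,a)$, consider the trajectories that:

- carry the test name and the test inputs $x_t$ in phases 1 and 3;
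- play $b$ in block $I$;
- have input $x$ and action $a$ throughout phase 2.

Let $\sigma(b,x,a)$ be their least cost. The function $\sigma$ is $\mathcal F$-measurable. Define the *accepted set*

$$\mathcal C=\{(x,a):\sigma(b^\star,x,a)\le\sigma(b^\star,y,h(y))\}.$$

We claim that

$$\Pr[\mathcal C\cap\mathcal W\ne\emptyset]\le4\lambda^{-2}\le\frac1{8\lambda}.\tag{5}$$

Let $v(b)=\min_{(x,a)\in\mathcal W}\sigma(b,x,a)$, and let $\mathcal L$ consist of the $L$ words with smallest $v$. Suppose that $\mathcal C$ meets $\mathcal W$ and $b^\star\notin\mathcal L$. Then every $b\in\mathcal L$ satisfies

$$v(b)\le v(b^\star)\le\sigma(b^\star,y,h(y)).$$

The right side is the least cost of a trajectory that is not lost.

Given $\mathcal F$, $b^\star$ and $y$, the table entries on $\mathcal L$ are independent and uniform on $\mathcal W$. So some $b\in\mathcal L$ has an entry attaining $v(b)$, except with probability at most $(1-1/|\mathcal W|)^L\le e^{-\lambda}$. If one does, a lost trajectory is at least as cheap as every trajectory that is not lost, and $\hat\pi$ is lost. Therefore

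$$\Pr[\mathcal C\cap\mathcal W\ne\emptyset]\le\Pr[b^\star\in\mathcal L]+e^{-\lambda}+\Pr[\text{lost}],$$

and (5) follows from (3) and (4).

**Step 6: a learner can sample $\mathcal C$.** Neither the demonstrations nor $\mathcal C$ depend on the table entries away from $b^\star$. So the law of $\mathcal C$ does not depend on $\mathcal W$.

A learner with access to examples from the unknown $p$ proceeds as follows. It draws the problems $p_t$ from $\mu$ itself. For each demonstration it generates a marked example from $p$ by Lemma 3(ii), and uses it in phase 2. It chooses the slot uniformly from $[G]$ if the mark is $+$, and uniformly from the remaining slots otherwise. It draws the name and the other inputs itself, and then calls the method to obtain the cost.

Next it draws the name, live slot and inputs $x_t$ of a test episode. It knows $b^\star$ because it knows the $p_t$. One further example $(y,h(y))$ from $D^+$ determines $\mathcal C$. The whole procedure uses at most $3N+B\le4N$ examples from $p$ in expectation.

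**Step 7: covering the inputs.** Repeat Step 6 for $\lambda$ rounds with fresh randomness. In each round, let $f'$ be the indicator of the pairs not accepted in any earlier round. The final classifier outputs an accepted action at $x$ if there is one, and abstains otherwise.

Let $q_i$ be the probability under $D$ that $(x,h(x))$ is still unaccepted after round $i$. In round $i+1$, the example $y$ is flagged with probability $1-(1-q_i)^B$. In that case it has law $D$ conditioned on the unaccepted inputs, independently of $\sigma$ and $b^\star$. By symmetry, an independent input from this conditional law has score at most that of $y$ with probability at least $1/2$. Hence

$$\mathbb E[q_{i+1}\mid\text{rounds }1,\dots,i]\le\frac{q_i}2+\frac{q_i(1-q_i)^B}2\le\frac{q_i}2+\frac1{2B}.$$

The abstention rate is at most $\mathbb Eq_\lambda\le2^{-\lambda}+1/B\le2/B$.

Bound (5) holds in each round conditionally on the earlier rounds. So on any fixed set of at most $2^m$ inputs, the classifier errs with probability at most $1/8$.

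Finally, if the procedure requests more than $32\lambda N\le n$ examples, stop it and output a constant action. This happens with probability at most $1/8$ and does not increase abstention. The resulting learner is $2^m$-sound, so $\alpha(n,2^m)\le2/B\le4\lambda^4r$. ∎

### A.4 Proof of Theorem 3

Here $c$ and $C$ denote positive universal constants. We use four standard facts.

- **VC bound** (Blumer et al., 1989). For $n\ge d\ge2$, with probability at least $1-1/n$, every halfspace consistent with $n$ examples has error at most $Cd\log n/n$.
- **Spherical caps.** If $v$ is uniform on the unit sphere of $\mathbb R^k$, $\|x\|\le1$ and $t\ge0$, then $\Pr[\langle v,x\rangle>t]\le e^{-kt^2/2}$.
- **Sudakov's inequality** (see Vershynin, 2018). For $M$ unit vectors $\theta_i$ at pairwise distances at least 1 and a standard Gaussian $\xi$, we have $\mathbb E\max_i\langle\theta_i,\xi\rangle\ge c\sqrt{\log M}$. The maximum has variance at most 1 by the Gaussian Poincaré inequality.
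- **Fano's inequality for lists.** If $\theta$ is uniform on $\Theta$, a list of size at most $M<|\Theta|$ computed from data $S$ contains $\theta$ with probability at most $(I(\theta;S)+\ln2)/\ln(|\Theta|/M)$.

**Lemma 5.** *Let $n\ge d\ge d_0$.*

*(i) $\epsilon(n)\le C\frac{d\log n}n$ and $\alpha(n,K)\le C\frac{d\log n}n\sqrt{\min\{d,\log 2K\}}$.*

*(ii) Put $\rho=d/(n\log n)$. Some finite subfamily has $\epsilon(n)\ge c\rho$ and, for all $K\ge n^4$,*

$$\alpha(n,K)\ge c\min\big\{1,\rho\sqrt{\min\{d,\log K\}}\big\}.$$

*Proof.* (i) Let $w$ be the true unit normal and $\hat w$ the maximum-margin unit normal. Write $\hat w=w\cos\psi+v\sin\psi$, where $v\perp w$ is a unit vector. The error of $\hat w$ is $\psi/\pi$. By the VC bound, $\psi\le\varphi:=Cd\log n/n$ with probability at least $1-1/n$. This bounds $\epsilon(n)$. For the bound on $\alpha$ we may assume $\varphi<\pi/2$.

The law of $\hat w$ is invariant under orthogonal maps fixing $w$. So, given $\psi$, the vector $v$ is uniform on the unit sphere of $w^\perp$. Output $\operatorname{sign}\langle\hat w,x\rangle$ if $|\langle\hat w,x\rangle|>\tau\|x\|$, and abstain otherwise, where

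$$\tau=\varphi\min\Big\{1,\sqrt{2\ln(16K)/(d-1)}\Big\}.$$

When $\psi\le\varphi$, an error at a unit vector $x$ requires $|\langle v,x\rangle|>\tau/\varphi$. This has probability at most $1/(8K)$. A union bound shows that the learner is $K$-sound.

A coordinate of a uniform unit vector in $\mathbb R^d$ has density at most $C\sqrt d$. The abstention rate is therefore at most $C\sqrt d\,\tau$, as claimed.

(ii) Let $\Theta$ be a maximal set of unit vectors in $\mathbb R^{d-1}$ at pairwise distances at least 1. The cap bound gives $|\Theta|\ge e^{(d-1)/8}$. Write $x=(x_0,\xi)$ and define

$$h_\theta(x)=\operatorname{sign}(x_0+\eta\langle\theta,\xi\rangle),\qquad\eta=c_1\rho.$$

Draw $\theta$ uniformly from $\Theta$. The inputs are independent of $\theta$, and each label differs from $\operatorname{sign}x_0$ with probability at most $\eta$. So, for a sufficiently small constant $c_1$,

$$I(\theta;S)\le n\eta\ln(e/\eta)\le\tfrac1{10}\ln|\Theta|.$$

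For large $d_0$, Fano's inequality then shows that

$$\text{a list of size at most }\sqrt{|\Theta|}\text{ contains }\theta\text{ with probability at most }1/4.\tag{6}$$

Distinct hypotheses disagree on mass at least $\eta/5$. A classifier with error below $\eta/10$ therefore identifies $\theta$, and (6) gives $\epsilon(n)\ge3\eta/40$.

Now take a $K$-sound learner with abstention rate at most $a$ and output $g$. Let $\mathcal L(g)$ be the set of $\theta'$ for which $g$ errs, relative to $h_{\theta'}$, on mass at most $2/K$. Applying soundness to $K$ independent Gaussian inputs gives

$$\Pr[\theta\notin\mathcal L(g)]\le\frac1{4(1-e^{-2})}<\frac13.$$

Also, $g$ abstains on mass greater than $3a$ with probability at most $1/3$. So with probability greater than $1/3$, we have $\theta\in\mathcal L(g)$ and abstention mass at most $3a$.

Put $M=\lfloor\min\{\sqrt{|\Theta|},\sqrt K\}\rfloor$. By (6), some such $g$ has $|\mathcal L(g)|>M$. Choose $\theta_1,\dots,\theta_M\in\mathcal L(g)$. Wherever these hypotheses disagree, $g$ abstains or errs for one of them. Their disagreement region thus has mass at most $3a+2M/K\le3a+2/n^2$.

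On the other hand, $M$ is large when $d_0$ is. By Sudakov's and Chebyshev's inequalities, with probability at least $1/2$ the values $\langle\theta_i,\xi\rangle$ include one above $c\sqrt{\log M}$ and one below $-c\sqrt{\log M}$. The hypotheses then disagree whenever $|x_0|<c\eta\sqrt{\log M}$. So the region has mass at least $c\min\{1,\eta\sqrt{\log M}\}$. For large $d_0$ this exceeds $4/n^2$, and the bound on $a$ follows. ∎

*Proof of Theorem 3.* For the upper bound, combine Theorem 2(a) with Lemma 5(i), taking $m=\lceil T^{2/3}\rceil$ or letting $m\to\infty$. If $N<(\lambda+1)d$, use $R(N)\le T$ instead.

For the lower bound, apply Theorem 2(b) to the subfamily of Lemma 5(ii) with $n=4\lambda^4N$. If $2^m<n^4$, then $T\epsilon(n)/m\ge c\rho T/\log n$. For larger $m$, use

$$\sqrt{\min\{d,m\}}+T/m\ge\min\{\sqrt d,T^{1/3}\}.$$

It follows that $\Phi(n)\ge c\min\{1,\rho\min\{\sqrt d,T^{1/3}\}\}/\log n$.

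Finally, Lemma 5(ii) at sample size $N$ and Theorem 2(b) give $R(N)\ge cdT/(N\log N)$. This absorbs the term $T/N$. ∎

### A.5 Proof of Theorem 4

(a) Let $\hat h$ be the first draw. Set $g_t(s)=a$ if more than $(1-\gamma/2)E$ of the other $E$ draws choose $a$, and $g_t(s)=\perp$ if there is no such action.

An error at a fixed state requires fewer than $\gamma E/2$ correct votes. By a Chernoff bound, this has probability at most $e^{-\gamma E/8}$. With $j=1+\lfloor\gamma E/(16\ln(TA))\rfloor$, a union bound gives $\beta\le e^{-\gamma E/16}$.

Failing to output the expert's action requires at least $\gamma E/2$ wrong votes. Markov's inequality gives $\bar\alpha\le2\epsilon/\gamma$. Now apply Lemma 1.

(b) With probability $q=\min\{1,2\epsilon T/E\}$, the agent starts at the root of a binary tree of depth $E$. Actions choose children, and the leaves are absorbing. Otherwise it starts in a separate absorbing state.

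Draw the expert's action uniformly and independently at every state, and let $b^\star$ be the leaf that the expert reaches. A draw from $\nu$ is a stationary policy that is correct at $b^\star$ and at the separate state, and is uniform and independent elsewhere. It makes $qE/2\le\epsilon T$ errors in expectation on an expert trajectory. So $\nu$ is $(\epsilon,\frac12)$-diverse.

Given the $E$ draws, $b^\star$ is uniform among the leaves at which they are unanimous. Each other leaf is unanimous independently with probability $2^{1-E}$. At least one is unanimous with probability

$$1-(1-2^{1-E})^{2^E-1}\ge1-1/e.$$

On that event, any procedure that starts at the root reaches a leaf other than $b^\star$ with probability at least $1/2$. At such a leaf the expert's action is uniform and independent of everything the procedure has seen. The procedure therefore errs on half of the remaining $T-E\ge T/2$ steps in expectation.

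Averaged over the expert, the regret is at least $q(1-1/e)T/8\ge qT/13$. Some expert attains this bound. ∎
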